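# A Root-Exponential Barrier for Penalized MM Subspace Methods with Exact or Scalar Majorants

Claude

*Autonomous unpublished manuscript*

**Abstract** The P-MMS algorithm of Chouzenoux, Martin and Pesquet minimizes a sequence of exterior penalty functions, starting each minimization from an extrapolation of the previous two results. We ask how fast it can be made by tuning its penalty parameters and tolerances. We consider strongly convex quadratics, linear equality constraints, unpreconditioned subspaces, and error bounds that hold at all outer iterates and in every dimension. With exact majorants and a memory subspace, the best bounds after $K$ inner iterations have the form $\exp(-c\sqrt K)$, and we determine the supremum of $c$ exactly. In particular, no tuning guarantees a dimension-free linear rate. The same barrier holds with scalar majorants, where a staircase schedule reaches it within a factor two in iteration count, while geometric and power-law schedules cannot guarantee $o(K^{-2})$. For scalar majorants and piecewise quadratic objectives, $\Omega(\log^2(1/\epsilon))$ iterations are needed even if the schedule is tuned to the target accuracy $\epsilon$.

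**Keywords** exterior penalty method · Majorization-Minimization · subspace acceleration · extrapolation · complexity lower bound

## 1 Introduction

Large-scale variational problems often take the form

$$\underset{x\in C}{\text{minimize}}\ \ F(x).\tag{1}$$

An exterior penalty method replaces (1) by the minimization of $F_\gamma=F+\gamma R$ for increasing values of $\gamma$, where $R\ge0$ vanishes exactly on $C$. The P-MMS algorithm [2], designed for image recovery, solves these subproblems by Majorization-Minimization (MM) subspace steps and links them by an extrapolation rule. Its authors prove, under a convexity assumption, that the cluster points solve (1). They leave the convergence rate open. The linear rate in [3] and the lower bounds for subspace methods in [8] concern a fixed objective, so they do not settle this question.

Let us review what is known for related methods. First-order penalty methods have polynomial complexity bounds [9], including an $O(K^{-2})$ rate for strongly convex objectives [10]. More can be said for linear equality constraints, in terms of the condition numbers $\kappa$ of the objective and $\chi$ of the penalty. Over all first-order methods, the optimal number of products with the constraint matrix has order $\sqrt{\kappa\chi}\log(1/\epsilon)$ [15,16]. The penalty method of [11], for consensus constraints, uses $O(\sqrt{\kappa\chi}\log^2(1/\epsilon))$ products.

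For a fixed large $\gamma$, an extra factor $\log\gamma$ is familiar from polynomial approximation on two distant intervals [1,7]. That theory does not apply directly when $\gamma$ varies, because the iterates no longer lie in one Krylov space. We know of no earlier lower bound showing that the second logarithm survives continuation and extrapolation.

We prove such a bound for two variants of P-MMS, with exact and with scalar majorants. Put

$$\omega_\kappa=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$

and define $\omega_\chi$ likewise. Our results are as follows. The first three concern equality-constrained quadratics and dimension-free bounds.

1. In the worst case, an inner iteration with a large parameter $\gamma$ decreases the logarithm of the error by at most about $2\omega_\kappa\omega_\chi/\log\gamma$, in an amortized sense (Theorem 1). Hence a rate $\exp(-c\sqrt K)$ requires $c\le2\sqrt{\omega_\kappa\omega_\chi}$ (Corollary 1).
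2. This constant is sharp for exact majorants (Theorem 3). For large $\kappa$ and $\chi$, it corresponds to about $\frac1{16}\sqrt{\kappa\chi}\log^2(1/\epsilon)$ iterations.
3. For scalar majorants, no schedule with $(1/\gamma_j)$ convex guarantees $o(K^{-2})$ (Proposition 1). A staircase schedule attains every $c<\sqrt{2\omega_\kappa\omega_\chi}$, with no change to the algorithm (Theorem 4).
4. For scalar majorants and piecewise quadratic objectives, the squared logarithm is necessary even when only the final accuracy matters (Theorem 2).

The lower bounds rest on one observation: these variants combine past gradients with coefficients of a single sign.

Section 2 describes the problems and the algorithm. Section 3 proves the lower bounds, and Section 4 constructs the fast schedules. Section 5 concludes.

## 2 Considered optimization problem

### 2.1 Notation and definitions

Fix $\kappa>1$ and $\chi>1$. Constants in $O(\cdot)$ and $o(\cdot)$ never depend on the dimension. We write $\mathrm{proj}_C$ and $\mathrm d_C$ for the projection onto $C$ and the distance to $C$. The error at a point $x$ is

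$$E(x)=F(\mathrm{proj}_Cx)-\min_CF+\mathrm d_C(x).$$

For a polynomial $p$, let $\|p\|_\kappa=\max_{[1/\kappa,1]}|p|$. Let $G_\kappa$ be the Green function of $\mathbb C\setminus[1/\kappa,1]$ with pole at infinity. It is continuous, zero on the interval and harmonic elsewhere. It satisfies $G_\kappa(0)=\omega_\kappa$ and $G_\kappa(z)=\log|z|+O(1)$ at infinity. If $\deg p\le K$, the Bernstein–Walsh inequality [14] states that

$$(\forall z\in\mathbb C)\quad|p(z)|\le\|p\|_\kappa\,e^{KG_\kappa(z)}.\tag{2}$$

Let $\lambda_1,\dots,\lambda_P$ be the zeros of the Chebyshev polynomial of degree $P$ for $[1/\kappa,1]$. Discrete orthogonality and the Cauchy–Schwarz inequality give, for real $p$ with $\deg p\le K<P$,

$$\|p\|_\kappa^2\le\frac{2K+1}{P}\sum_{m=1}^Pp(\lambda_m)^2.\tag{3}$$

The same notation applies to $[1/\chi,1]$, whose nodes we call $\mu_1,\dots,\mu_P$.

### 2.2 Optimization problem

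After a translation, we may suppose that the solution is the origin.

**Assumption 1.** *On $\mathbb R^N$, we have $F(x)=\frac12x^\top Qx+b^\top x$, $R(x)=\frac12x^\top Bx$ and $C=\ker B$, where $Q$ and $B$ are symmetric and:*

*(i) $0\prec Q\preceq \mathrm I$, and $u^\top Qu\ge\|u\|^2/\kappa$ for every $u\in C$;*

*(ii) the nonzero eigenvalues of $B$ lie in $[1/\chi,1]$;*

*(iii) $b\in\operatorname{ran}B$, $\|b\|\le1$, and the initial point satisfies $\|x_{\rm init}\|\le1$.*

Up to a factor $1/2$, $R$ is the penalty of [2, Example 2] for a linear equality constraint.

### 2.3 The P-MMS algorithm

A *schedule* consists of strictly increasing positive parameters $\gamma_j\to+\infty$ and positive tolerances $\varepsilon_j\to0$. We write

$$s_j=1/\gamma_j,\qquad h_j=1/(1+\gamma_j).$$

Stage $j$ starts from a guess $y_j$. We take $y_0=x_{\rm init}$, $y_1=x_0$ and, following [2, Eq. (103)],

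$$(\forall j\ge2)\quad y_j=x_{j-1}+\beta_j(x_{j-1}-x_{j-2}),\qquad\beta_j=\frac{s_{j-1}-s_j}{s_{j-2}-s_{j-1}}.\tag{4}$$

Such extrapolation along the penalty path goes back to Fiacco and McCormick [5].

An inner iteration minimizes the quadratic tangent majorant of $F_{\gamma_j}$, with curvature $A_F+\gamma_jA_R$, along a search subspace. The stage stops after the first iteration that brings $\|\nabla F_{\gamma_j}\|$ below $\varepsilon_j$, and it returns $x_j$. Let $n_j\ge1$ be its number of iterations, and let $K_j=n_0+\dots+n_j$.

We study two variants.

- **Exact variant.** Here $A_F=Q$ and $A_R=B$. The subspace is the memory gradient, supermemory gradient or L-BFGS subspace [2, Eqs. (35)–(37)], built from the available iterates of the current stage. By induction, it lies in the current Krylov space and contains the conjugate gradient step. Each stage therefore produces the conjugate gradient iterates.
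- **Scalar variant.** Here $A_F=A_R=\mathrm I$, and the subspace is any one that contains the gradient. An inner iteration is then $x\mapsto x-h_j\nabla F_{\gamma_j}(x)$. This variant makes sense for every $F$ with a 1-Lipschitz gradient.

These are the *global* versions. We treat $C$ as a single constraint, so the *local* version of [2] can differ only at points of $C$, where it first tries the curvature $A_F$ alone.

**Definition 1** An exponent $c>0$ is *attainable* by a variant if there are a schedule and a constant $M$ such that

$$(\forall j\in\mathbb N)\quad E(x_j)\le M\exp\big(-c\sqrt{K_j}\big)\tag{5}$$

for every problem satisfying Assumption 1, in every dimension.

A dimension-free linear rate would make every exponent attainable.

## 3 Lower bounds

All results in this section hold for both the global and the local version.

### 3.1 Sign structure of the iterates

Number the inner iterations consecutively from $0$, across stages. Iteration $k$ belongs to a stage $j(k)$, starts from a point $z_k$, and uses the gradient $g_k=\nabla F_{\gamma_{j(k)}}(z_k)$.

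**Lemma 1** *In either variant, and for any coefficients $\beta_j\ge0$, we can write*

$$z_k=x_{\rm init}-\sum_{i<k}a_{k,i}\,g_i,\qquad x_j=x_{\rm init}-\sum_{i<K_j}\bar a_{j,i}\,g_i,$$

*with nonnegative weights such that $a_{k,i}\le\bar a_{j,i}$ whenever $i<k<K_j$. For the local exact variant, this holds as long as no $z_k$ lies in $C$.*

*Proof.* Call a move admissible if it is a combination of the gradients computed so far with nonpositive coefficients. Gradient steps are admissible. So are conjugate gradient steps, since their step-sizes and conjugacy coefficients are nonnegative.

Now $x_j-x_{j-1}$ is the sum of $y_j-x_{j-1}$ and the inner steps of stage $j$, while $y_{j+1}-x_j=\beta_{j+1}(x_j-x_{j-1})$. By induction, every extrapolation move is admissible. Accumulating the coefficients in chronological order gives the result. □

The weights may depend on the problem. We fix a run and regard them as given numbers. For $t=(t_i)_i$, define recursively

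$$\Phi_k(t)=1+\sum_{i<k}a_{k,i}t_i\Phi_i(t),\qquad\bar\Phi_j(t)=1+\sum_{i<K_j}\bar a_{j,i}t_i\Phi_i(t).\tag{6}$$

For a fixed stage $J$, expansion gives

$$\bar\Phi_J(t)=\sum_{S\subseteq\{0,\dots,K_J-1\}}c_S\prod_{i\in S}t_i,\qquad c_{\{i_1>\dots>i_d\}}=\bar a_{J,i_1}a_{i_1,i_2}\cdots a_{i_{d-1},i_d},\tag{7}$$

with $c_\emptyset=1$.

The next lemma extends the Chebyshev bound to polynomials with alternating coefficients, with a mean degree in place of the degree.

**Lemma 2** *For every $\eta>0$, there is $T>1$, depending only on $\eta$ and $\kappa$, with the following property. Let $\varphi$ be a polynomial with nonnegative coefficients and $\varphi(0)=1$. Set $p(\lambda)=\varphi(-\lambda)$ and $D=T\varphi'(T)/\varphi(T)$. Then*

$$\log\frac1{\|p\|_\kappa}\le(1+\eta)\,\omega_\kappa D,\qquad\text{and}\qquad(\forall t>T)\quad D\le\frac{\log\varphi(t)}{\log(t/T)}.$$

*Proof.* The function $\log\varphi(t)$ is nonnegative and convex in $\log t$, with slope $D$ at $t=T$. This gives the second inequality, and also

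$$\log\varphi(T)-\log\varphi(1)\le D\log T.$$

Set $G=\min_{|z|=T}G_\kappa(z)$ and $D'=\log(\varphi(T)/\|p\|_\kappa)/G\ge0$. We have $|p|\le\varphi(T)$ on the circle $|z|=T$. The maximum principle on the disc slit along $[1/\kappa,1]$ therefore yields

$$\log|p(z)|\le\log\|p\|_\kappa+D'G_\kappa(z)\qquad(|z|\le T).$$

At $z=0$, this reads $\log(1/\|p\|_\kappa)\le\omega_\kappa D'$. At $z=-1$, it gives

$$D'G\le D\log T+D'G_\kappa(-1).$$

Since $G=\log T+O(1)$, we get $D'\le(1+\eta)D$ for $T$ large enough. □

### 3.2 The cost of a large penalty parameter

**Problem $(\mathcal T_P)$** Let $N=2P+1$, and let $e$ be the last basis vector. Set

$$Q=\operatorname{Diag}(\lambda_1,\dots,\lambda_P,\mu_1,\dots,\mu_P,1),\qquad B=\operatorname{Diag}(0,\dots,0,\mu_1,\dots,\mu_P,1),$$

with $b=-e$ and $x_{\rm init}=(2P)^{-1/2}(1,\dots,1,0)$.

This problem satisfies Assumption 1. Let $\mathbf 1$ be the vector of ones, and let $\Gamma=(\Gamma_i)_i$ with $\Gamma_i=1+\gamma_{j(i)}$. By Lemma 1, the first two blocks of $x_j$ have entries $(2P)^{-1/2}p_j(\lambda_m)$ and $(2P)^{-1/2}q_j(\mu_m)$, where

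$$p_j(\lambda)=\bar\Phi_j(-\lambda\mathbf 1),\qquad q_j(\mu)=\bar\Phi_j(-\mu\Gamma).$$

Both polynomials have degree at most $K_j$. When $K_j<P$, (3) gives

$$E(x_j)\ge\frac{\|p_j\|_\kappa^2}{4\kappa(2K_j+1)},\qquad\|q_j\|_\chi^2\le2(2K_j+1)\|x_j\|^2.\tag{8}$$

The second block of $z_k$ is likewise given by a polynomial of degree at most $k$ that equals $1$ at $0$. For $k<P$, it cannot vanish at all the nodes, so $z_k\notin C$. Hence the local and global versions coincide during the first $P$ iterations.

**Theorem 1** *For every $\eta>0$, there is $\gamma^\circ>1$ with the following property. Run either variant on $(\mathcal T_P)$, with any nondecreasing positive parameters $\gamma_j$, any coefficients $\beta_j\ge0$ and any stage lengths $n_j\ge1$. Suppose that $K_J<P$, and set*

$$M=\max\{1,\|x_0\|,\dots,\|x_J\|\},\qquad K^\circ=\sum_{j\le J,\ \gamma_j<\gamma^\circ}n_j.$$

*Then*

$$\log\frac1{E(x_J)}\le(2+\eta)\,\omega_\kappa\omega_\chi\sum_{j\le J,\ \gamma_j\ge\gamma^\circ}\frac{n_j}{\log\gamma_j}+O\big(K^\circ+\log(2MK_J)\big).\tag{9}$$

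*Both $\gamma^\circ$ and the implied constant depend only on $\eta$, $\kappa$ and $\chi$.*

The parameters may be chosen adaptively, with full knowledge of the problem.

*Proof.* Write $K=K_J$. Fix $\eta'>0$ with $2(1+\eta')^3\le2+\eta$, and take $T$ from Lemma 2 for $\eta'$. Choose $\tau\in(0,1)$ with $G_\chi(-\tau)\le(1+\eta')\omega_\chi$. Then choose $\gamma^\circ>1$ such that

$$(\forall\gamma\ge\gamma^\circ)\quad\log\frac{\tau(1+\gamma)}T\ge\max\Big\{1,\frac{\log\gamma}{1+\eta'}\Big\}.$$

The numbers $\ell_j=\min\{K,\log(\tau(1+\gamma_j)/T)\}$ are nondecreasing and at least $\log(\tau/T)$.

Draw a random set $S$ with probability proportional to $c_ST^{|S|}$, where $c_S$ is defined in (7). The mean degree $D$ of $\varphi(t)=p_J(-t)$ equals $\mathbb E|S|$. Thus $D=\sum_{j\le J}\pi_j$, where $\pi_j\le n_j$ is the expected number of elements of $S$ in stage $j$.

Let $j^\circ$ be the first index with $\gamma_j\ge\gamma^\circ$. If there is none up to $J$, then $D\le K^\circ$, and (9) follows from Lemma 2 and (8). Otherwise, fix $j\in\{j^\circ,\dots,J\}$.

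Condition on the event that $k$ is the largest element of $S$ below $K_j$. This event depends only on $S\cap[k,K)$. By the product form (7), the conditional law of $S'=S\cap[0,k)$ is proportional to the terms of $\Phi_k(T\mathbf 1)$. Jensen's inequality gives

$$\mathbb E\Big[\sum_{i\in S'}\log\frac{\tau\Gamma_i}T\ \Big|\ k\Big]\le\log\frac{\Phi_k(\tau\Gamma)}{\Phi_k(T\mathbf 1)}\le\log\bar\Phi_j(\tau\Gamma)=\log q_j(-\tau).$$

Here we used $\Phi_k(T\mathbf 1)\ge1$ and the comparison of weights in Lemma 1.

The element $k$ itself has weight $\ell_{j(k)}\le\ell_j$. If $S$ has no element below $K_j$, its total weight there is zero, whereas $\ell_j+\log q_j(-\tau)\ge0$. Taking expectations, and then using (2) and (8), we obtain

$$\sum_{l\le j}\pi_l\ell_l\le\ell_j+\log q_j(-\tau)\le\ell_j+K_jG_\chi(-\tau)+O(\log(2MK)).$$

The stages before $j^\circ$ contribute at least $K^\circ\log(\tau/T)$ to the left side. Hence there is $U=O(K^\circ+\log(2MK))$, nonnegative and independent of $j$, such that

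$$\sum_{l=j^\circ}^j\pi_l\ell_l\le U+\ell_j+G_\chi(-\tau)\sum_{l=j^\circ}^jn_l\qquad(j^\circ\le j\le J).$$

On this range, $1/\ell_l$ is positive and nonincreasing. Summation by parts therefore yields

$$\sum_{l=j^\circ}^J\pi_l\le\frac U{\ell_{j^\circ}}+1+\sum_{l=j^\circ+1}^J\frac{\ell_l-\ell_{l-1}}{\ell_l}+G_\chi(-\tau)\sum_{l=j^\circ}^J\frac{n_l}{\ell_l}.$$

Since $1\le\ell_l\le K$, the middle sum is at most $\log K$. Moreover, $1/\ell_l\le(1+\eta')/\log\gamma_l+1/K$. Adding at most $K^\circ$ for the early stages gives

$$D\le(1+\eta')^2\omega_\chi\sum_{l=j^\circ}^J\frac{n_l}{\log\gamma_l}+O\big(K^\circ+\log(2MK)\big).$$

Lemma 2 and (8) now imply (9). □

**Corollary 1** *Every exponent attainable by either variant satisfies $c\le2\sqrt{\omega_\kappa\omega_\chi}$.*

*Proof.* Suppose that (5) holds, and fix $\eta>0$. On $(\mathcal T_P)$, the last coordinate of $\nabla F_{\gamma_j}(x)$ is $(1+\gamma_j)e^\top x-1$. Once $\varepsilon_j\le1/2$, the stopping test gives $E(x_j)\ge e^\top x_j\ge h_j/2$. Thus there is $j_0$, independent of $P$, such that

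$$(\forall j\ge j_0)\quad c\sqrt{K_j}\le\log(2M(1+\gamma_j))\le(1+\eta)\log\gamma_j.$$

In particular, each $K_j$ is bounded independently of $P$, and so is $K^\circ$. By (5), the points $x_j$ are uniformly bounded.

For each $J$, choose $P$ so large that $K_J<P$. Since $\sum_{j\le J}n_j/\sqrt{K_j}\le2\sqrt{K_J}$, Theorem 1 gives

$$c\sqrt{K_J}\le\frac{2(2+\eta)(1+\eta)\,\omega_\kappa\omega_\chi}{c}\sqrt{K_J}+O(\log(2K_J)).$$

As $K_J\ge J+1$, we conclude by letting $J\to\infty$ and then $\eta\to0$. □

**Remark 1** Some restriction on the weights is necessary. With weights of both signs, $\nabla F(x)$ and $\nabla R(x)$ can be recovered from $\nabla F_\gamma(x)$ and $\nabla F_{\gamma'}(x)$, however large $\gamma\ne\gamma'$ are. One could then run the linearly convergent method of [15].

### 3.3 Schedules tuned to a prescribed accuracy

Corollary 1 concerns bounds that hold at all outer iterates. If only the last one matters, a schedule could do most of its work with a small $\gamma$. We rule this out with an objective whose difficult part is invisible until $\gamma$ is large.

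**Theorem 2** *Let $\eta\in(0,1)$. For every small enough $\epsilon>0$, there is a problem of dimension $O(\log^2(1/\epsilon))$ such that:*

*(i) $R$ and $C$ are as in Assumption 1;*

*(ii) $F$ is strongly convex and piecewise quadratic, has a 1-Lipschitz gradient, and is $1/\kappa$-strongly convex on $C$;*

*(iii) the solution $\hat x$ satisfies $\|x_{\rm init}-\hat x\|\le2$ and $\|\nabla F(\hat x)\|\le2$;*

*(iv) for the scalar variant with any schedule, $E(x_J)\le\epsilon$ implies*

$$K_J\ge\frac{(1-\eta)\log^2(1/\epsilon)}{16\,\omega_\kappa\omega_\chi}.$$

*Proof.* Set $\Lambda=\log(1/\epsilon)$, $\sigma=\epsilon^{1/4}$ and $P=\lceil\Lambda^2/(\omega_\kappa\omega_\chi)\rceil$. Take $Q$ and $B$ from $(\mathcal T_P)$, built with some $\kappa'\in(1,\kappa)$ in place of $\kappa$.

Let $v$ have its first $2P$ entries equal to $(2P)^{-1/2}$ and its last entry equal to $1$. Fix $\vartheta>0$ with $2\vartheta\le\min\{1/\kappa'-1/\kappa,\,1/(2\chi)\}$. Define

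$$F(x)=\tfrac12x^\top Qx-e^\top x-\tfrac\vartheta2\,\xi(x)^2,\qquad\xi(x)=\max\{0,\sigma-v^\top x\},\qquad x_{\rm init}=e.$$

Since $\|v\|^2=2$, properties (i) and (ii) hold. The first block of $\hat x$ has entries $-\vartheta\hat\xi(2P)^{-1/2}/\lambda_m$, where

$$\hat\xi=\xi(\hat x)=\sigma\Big(1-\frac{\vartheta}{2P}\sum_m\lambda_m^{-1}\Big)^{-1}\in[\sigma,2\sigma].$$

This gives (iii) for small $\epsilon$.

Consider first the stages with $h_j\ge\sigma$. We claim that $y_j\in[h_j,+\infty)e$ and $x_j=h_je$. From such a guess, one step reaches $h_je$, where the gradient vanishes. The claim on $y_j$ is clear for $j\le1$. For $j\ge2$, it holds because (4) extrapolates the concave function $s\mapsto s/(1+s)$ linearly. Therefore $\xi(z_k)>0$ implies $\Gamma_i>1/\sigma$ for all $i\ge k$.

For $S\neq\emptyset$, let $\tilde c_S=c_S\,\xi(z_{\min S})/\hat\xi\ge0$, and set

$$\varphi(t)=1+\sum_{S\ne\emptyset}\tilde c_S\,t^{|S|},\qquad q(\mu)=\sum_{S\ne\emptyset}\tilde c_S\prod_{i\in S\setminus\{\min S\}}(-\mu\Gamma_i).$$

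Let $p(\lambda)=\varphi(-\lambda)$. Expanding Lemma 1 as in (7) shows that the first two blocks of $x_J-\hat x$ have entries

$$\vartheta\hat\xi(2P)^{-1/2}\,p(\lambda_m)/\lambda_m\qquad\text{and}\qquad-\vartheta\hat\xi(2P)^{-1/2}\,q(\mu_m).$$

We may assume that $K_J<P$, since otherwise (iv) is immediate. For small $\epsilon$, the inequality $E(x_J)\le\epsilon$ and (3) give

$$\log(1/\|p\|_{\kappa'})\ge\Lambda/4-O(\log\Lambda),\qquad\|q\|_\chi\le1.$$

Every set with $\tilde c_S>0$ consists of indices with $\Gamma_i>1/\sigma$. So, for fixed $\tau\in(0,1)$, (2) gives

$$\varphi(\tau/\sigma)\le1+\frac\tau\sigma\,q(-\tau)\le1+\frac\tau\sigma\,e^{K_JG_\chi(-\tau)}.$$

Apply Lemma 2 with $\kappa'$, some $\eta'>0$ and $t=\tau/\sigma$. This yields

$$\frac\Lambda4-O(\log\Lambda)\le(1+\eta')\,\omega_{\kappa'}\,\frac{K_JG_\chi(-\tau)+O(\Lambda)}{\Lambda/4-O(1)}.$$

Property (iv) follows when $\kappa-\kappa'$, $\eta'$ and $\tau$ are fixed small enough. □

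### 3.4 Convex schedules

The sequence $(1/\gamma_j)$ is convex exactly when $\beta_j\le1$ for all $j\ge2$. Geometric and power-law schedules have this property.

**Proposition 1** *Consider the scalar variant with a schedule such that $\beta_j\le1$ for all large $j$. There is no sequence $\delta_K\to0$ such that $E(x_j)\le\delta_{K_j}/K_j^2$ for all $j$ and all problems satisfying Assumption 1.*

*Proof.* Suppose that such a sequence exists. We may take it nonincreasing. On $(\mathcal T_P)$, each step of stage $j$ sets the last coordinate to $h_j$. Hence $h_j\le\delta_{K_j}/K_j^2$. It follows that each $K_j$ is bounded independently of $P$, and that $h_{j(i)}\le\delta_{i+1}/(i+1)^2$.

Products of consecutive coefficients $\beta_j$ are uniformly bounded. Therefore $a_{k,i}=O((k+1)h_{j(i)})$ and $\bar a_{J,i}=O(K_Jh_{j(i)})$. For fixed $t>0$, apply the discrete Gronwall inequality to $\Phi_k(t\mathbf 1)/(k+1)$ in (6). As $J\to\infty$, we get

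$$\bar\Phi_J(t\mathbf 1)\le(K_J+1)\prod_{i=1}^{K_J}\big(1+O(t\delta_i/i)\big)=K_J^{1+o(1)}.$$

With $t$ fixed large enough, Lemma 2 gives $\|p_J\|_\kappa\ge K_J^{-1/4}$ for large $J$. Choosing $P>K_J$, we deduce from (8) that $E(x_J)\ge K_J^{-3/2}/(12\kappa)$. This is a contradiction. □

## 4 Schedules with root-exponential rates

In this section we consider the global versions. The conclusions also apply to any local run in which no $z_k$ lies in $C$.

### 4.1 Exact majorants

We use the classical product of Chebyshev polynomials for two spectral clusters [1], and the relation between conjugate gradient residuals and minimal residuals [4].

**Theorem 3** *For the exact variant, the schedule $\gamma_j=e^{j^2}$, $\varepsilon_j=\gamma_j^{-1/2}$ attains every $c<2\sqrt{\omega_\kappa\omega_\chi}$. The supremum of the attainable exponents is therefore $2\sqrt{\omega_\kappa\omega_\chi}$.*

*Proof.* Let $H=Q+\gamma_jB$. For $u\in C$, $w\in C^\perp$ and $\vartheta\in(0,1)$,

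$$(u+w)^\top H(u+w)\ge\frac{1-\vartheta}\kappa\|u\|^2+\Big(\frac{\gamma_j}\chi-\frac1\vartheta\Big)\|w\|^2.$$

Together with Weyl's inequalities, this places the spectrum of $H$, as $j\to\infty$, in the union of

$$I_1=[(1-o(1))/\kappa,\,1]\qquad\text{and}\qquad I_2=[\gamma_j/\chi,\,\gamma_j+1].$$

Also, $H\succeq(Q+\gamma B)/\gamma$ for any fixed $\gamma\ge1$. Hence $\|H^{-1}\|=O(1)$ for all $j$.

Let $b'=B^\dagger b$. The minimizer $\hat x_j$ of $F_{\gamma_j}$ satisfies $H(\hat x_j+s_jb')=s_jQb'$, so $\|\hat x_j\|=O(s_j)$. The stopping test then gives $\|x_j\|=O(\varepsilon_j)$ and $\gamma_j\|Bx_j\|=O(1)$. Thus

$$E(x_j)=O(e^{-j^2}).\tag{10}$$

Since $\beta_j\le2s_{j-1}/s_{j-2}$, we also have $\|y_j-\hat x_j\|=O(\varepsilon_{j-1})=O(e^j\varepsilon_j)$.

Fix $\eta\in(0,1)$. Let $\Pi$ be the product of the Chebyshev polynomials of $I_1$ and $I_2$, each normalized to equal $1$ at $0$, with respective degrees

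$$d=\lceil(1+\eta)j/\omega_\kappa\rceil,\qquad d'=\lceil(1+\eta)dj^2/\omega_\chi\rceil.$$

On $I_1$, the second factor lies in $[0,1]$ for large $j$, so $|\Pi|\le2e^{-(\omega_\kappa-o(1))d}$. On $I_2$, we have $t|\Pi(t)|\le(O(\gamma_j))^{d+1}e^{-(\omega_\chi-o(1))d'}$. Consequently, for large $j$,

$$\max\{1,t\}\,|\Pi(t)|\le e^{-(1+\eta/2)j}\qquad(t\in I_1\cup I_2).$$

Let $k=d+d'$, and let $r_0,\dots,r_k$ be the conjugate gradient residuals of stage $j$. If one of them vanishes, then $n_j\le k$. Otherwise, they are nonzero and orthogonal, and

$$\Pi(H)r_0=\sum_{i=0}^kt_ir_i\qquad\text{with}\quad\sum_{i=0}^kt_i=1.$$

As $|t_0|\le\|\Pi(H)\|\le1/2$, we have $\sum_{i\ge1}t_i^2\ge1/(4k)$. Therefore

$$\min_{1\le i\le k}\|r_i\|\le2\sqrt k\,\|\Pi(H)H(y_j-\hat x_j)\|=O\big(\sqrt k\,e^{-\eta j/2}\big)\varepsilon_j.$$

So $n_j\le k$ for all large $j$. The earlier stages have uniformly bounded lengths, because their condition numbers and initial residuals are bounded. Summing over the stages gives

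$$K_j\le\big((1+\eta)^2+o(1)\big)\frac{j^4}{4\omega_\kappa\omega_\chi}.$$

Since $\eta$ is arbitrary, (10) proves the first claim. The second follows from Corollary 1. □

### 4.2 Scalar majorants

The scalar variant takes only short gradient steps, so any acceleration has to come from (4). We let the decrements $d_j=s_{j-1}-s_j$ alternately shrink and grow geometrically. The graph of $1/\gamma_j$ then resembles a staircase with longer and longer treads.

While $d_j$ shrinks, (4) acts as Nesterov's momentum [12] and damps the error normal to $C$. While $d_j$ grows, it magnifies the slow motion along $C$. A full cycle amounts to one step of Polyak's heavy-ball method [13] on $C$. Alternating between damping and long moves is an idea used in [6,7]. Here it is produced by the penalty schedule alone.

Set

$$r=e^{-\omega_\chi},\qquad\theta=e^{-2\omega_\kappa},\qquad\alpha=(1+\sqrt\theta)^2,\qquad c_0=\frac{\theta\chi^{3/2}}{\alpha(1-\theta)}.$$

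Choose $i_0\in\mathbb N$ with $c_0\theta^{i_0}<1$. For $i\ge i_0$, define

$$L_i=\Big\lceil\frac{\log(c_0\theta^{i+1})}{\log r}\Big\rceil,\qquad r_i=(c_0\theta^{i+1})^{1/L_i},\qquad r_i'=(c_0\theta^i)^{1/L_i}.$$

Let $J_{i_0}=1$ and $J_{i+1}=J_i+2L_i$. Finally, put

$$d_j=\begin{cases}\theta^i\,r_i^{\,j-J_i}&\text{if }J_i\le j\le J_i+L_i,\\[2pt]\theta^{i+1}(r_i')^{J_{i+1}-j}&\text{if }J_i+L_i\le j\le J_{i+1},\end{cases}\qquad\frac1{\gamma_j}=\sum_{l>j}d_l.\tag{11}$$

The formulas agree at shared indices. The numbers $r_i$ and $r_i'$ tend to $r$, and they lie in $[r,\bar r]$ for some $\bar r<1$. Hence the series converges, and $\gamma_j$ increases strictly to $+\infty$.

**Theorem 4** *There are $\bar\varepsilon>0$ and $\delta>0$, depending only on $\kappa$ and $\chi$, such that the scalar variant with the parameters (11) and the tolerances $\varepsilon_j=\bar\varepsilon\gamma_j^{-\delta/2}$ attains every $c<\sqrt{2\omega_\kappa\omega_\chi}$. Under Assumption 1, each stage consists of one inner iteration.*

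The proof is given in the appendix.

## 5 Conclusion

On equality-constrained quadratics, the best dimension-free rate of the two variants is root-exponential. The optimal exponent is $2\sqrt{\omega_\kappa\omega_\chi}$ for exact majorants. For scalar majorants, it lies between $\sqrt{2\omega_\kappa\omega_\chi}$ and this value, and we have not closed the gap.

The lower bounds do not cover preconditioned or full-space steps with exact majorants, which can solve a quadratic subproblem at once. Nor do they cover memory subspaces with majorants that are neither exact nor scalar, where the weights may change sign. Whether such majorants allow a linear rate remains open.

## Appendix: proof of Theorem 4

We analyze the run with one iteration per stage, and check the stopping test at the end. All estimates are uniform under Assumption 1, and $o(\cdot)$ refers to $i\to\infty$.

Let $b'=B^\dagger b$, $\tilde x_j=x_j+s_jb'$ and $\tilde y_j=y_j+s_jb'$. Rule (4) is exact on affine functions of $s_j$, so

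$$\tilde y_j=\tilde x_{j-1}+\beta_j(\tilde x_{j-1}-\tilde x_{j-2}),\qquad\beta_j=d_j/d_{j-1}\in[r,1/r].$$

Using $(1-h_j)s_j=h_j$, the gradient step becomes

$$\tilde x_j=(\mathrm I-B)\tilde y_j-h_jf_j,\qquad f_j=(Q-B)\tilde y_j-s_jQb'.\tag{12}$$

Write $\tilde x_j=u_j+w_j$, with $u_j\in C$ and $w_j\in C^\perp$. Fix a cycle, and set $J=J_i$, $V=J_i+L_i$ and $J'=J_{i+1}$. For $J\le j\le J'$, let

$$X_j=\theta^i+\max_{J-1\le l\le j}\|\tilde x_l\|,\qquad W_j=\|w_j\|+\|w_{j-1}\|.$$

Within the cycle, $\theta^{i+2}\le s_j=O(\theta^i)$, and $\|f_j\|=O(X_{j-1})$ for $j>J$. Call an index $j$ *central* if $|j-V|\le L_i/2$.

**(i) The schedule.** We sum the geometric series in (11), using $(1+r)/(1-r)=\sqrt\chi$. This gives

$$s_j\sim\frac{\sqrt\chi\,\theta^{i+1}}{1-\theta}\quad\text{for central }j,\qquad\sum_{l=J+1}^{J'}\frac{d_{J'}}{d_l}\sim\frac{\sqrt\chi}{c_0\theta^i}.$$

The weights $\nu_l=h_ld_{J'}/d_l$ thus satisfy

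$$\nu_l=O(\bar r^{\,|l-V|}),\qquad\sum_{l=J+1}^{J'}\nu_l\longrightarrow\frac\alpha{\sqrt\chi}.\tag{13}$$

In particular, the noncentral indices have total weight $o(1)$.

**(ii) The normal component.** Let $\mu\in[1/\chi,1]$ be an eigenvalue of $B$. For a constant coefficient $\beta$, recursion (12) without the term $h_jf_j$ has characteristic polynomial

$$z^2-(1-\mu)(1+\beta)z+(1-\mu)\beta.$$

For $\beta\in[r,1/r]$, we have $4\beta/(1+\beta)^2\ge1-1/\chi$. Hence both roots have modulus $\sqrt{(1-\mu)\beta}$.

Choose $\delta\in(0,1/2)$ with $r^{2\delta}>\sqrt{1-1/\chi}$. For $J\le l\le j\le J'$, the transition matrix from $l$ to $j$ is a product of at most two powers of $2\times2$ companion matrices. Its norm is

$$O\Big((j-l+1)^2(1-1/\chi)^{(j-l)/2}\sqrt{d_j/d_l}\Big)=O\Big(r^{2\delta(j-l)}\sqrt{d_j/d_l}\Big).$$

We have both $d_j/d_l\le r^{-(j-l)}$ and $d_j/d_l=O(\theta^{-i})$. So this norm is also $O(r^{\delta(j-l)}\theta^{-i(1/2-\delta)})$. Since $d_j\le d_J$, summing the contributions of the terms $h_lf_l$ gives

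$$W_j=O\big(r^{2\delta(j-J)}W_J+\theta^{i(1/2+\delta)}X_{j-1}\big)\qquad(J<j\le J').\tag{14}$$

**(iii) The tangential component.** Let $\Delta_j=u_j-u_{j-1}$. By (12), $\Delta_j=\beta_j\Delta_{j-1}-h_j\,\mathrm{proj}_Cf_j$. Solving this recursion gives

$$\Delta_{J'}=\theta\Delta_J-\sum_{l=J+1}^{J'}\nu_l\,\mathrm{proj}_Cf_l,\tag{15}$$

$$u_j=u_J+\Big(\sum_{n=J+1}^j\frac{d_n}{d_J}\Big)\Delta_J-\sum_{l=J+1}^j\nu_l\Big(\sum_{n=l}^j\frac{d_n}{d_{J'}}\Big)\mathrm{proj}_Cf_l.\tag{16}$$

The sums over $n$ are bounded. Hence (14) and (16) imply

$$X_j\le O\Big(X_J+\sum_{l=J+1}^j\nu_lX_{l-1}\Big)+o(1)X_j.$$

By (13) and the discrete Gronwall inequality, $X_{J'}=O(X_J)$ for large $i$.

Set $\bar u_i=u_J+\frac r{1-r}\Delta_J$. Let $j$ be central, or one of the two indices preceding the central ones. The first sum over $n$ in (16) tends to $r/(1-r)$, and the second is $o(1)$ for central $l$. With (13) and (14), this shows that $\tilde x_j=\bar u_i+o(X_J)$.

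Let $Q_C$ be the compression of $Q$ to $C$. For central $l$, it follows that

$$\mathrm{proj}_Cf_l=Q_C\bar u_i+o(X_J)+O(\theta^i).$$

We substitute this into (15), and into (16) with $j=J'$. There, the first sum over $n$ tends to $(r+\theta)/(1-r)$, and the second tends to $1/(1-r)$ for central $l$. With $\bar v_i=\sqrt\chi\,\Delta_{J_i}$, we obtain

$$\bar v_{i+1}=\theta\bar v_i-\alpha Q_C\bar u_i,\qquad\bar u_{i+1}=\bar u_i+\bar v_{i+1},\tag{17}$$

up to errors $o(X_J)+O(\theta^i)$. Moreover, $W_{J'}=o(X_J)$ by (14).

**(iv) Conclusion.** The spectrum of $\alpha Q_C$ lies in $[(1-\sqrt\theta)^2,(1+\sqrt\theta)^2]$. The linear map (17) therefore splits into bounded $2\times2$ blocks whose eigenvalues have modulus $\sqrt\theta$. So the state $\zeta_i=(\bar u_i,\bar v_i,w_{J_i},w_{J_i-1})$ satisfies

$$\zeta_{i+1}=\mathcal A\zeta_i+o(\|\zeta_i\|)+O(\theta^i),\qquad\|\mathcal A^n\|=O\big((n+1)\theta^{n/2}\big).$$

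For any $\vartheta>\sqrt\theta$, the norm $\sup_n\vartheta^{-n}\|\mathcal A^n\zeta\|$ is uniformly equivalent to the Euclidean one, and $\mathcal A$ has operator norm at most $\vartheta$ for it. The finitely many initial cycles affect only constants. Hence $\|\zeta_i\|\le\theta^{i/2-o(i)}$, and $X_j\le\theta^{i/2-o(i)}$ throughout cycle $i$.

By (14), $W_{J_{i+1}}\le o(1)W_{J_i}+\theta^{i(1+\delta)-o(i)}$. Iterating this, and using (14) again, gives $W_j\le\theta^{i(1+\delta)-o(i)}$ throughout cycle $i$. Consequently,

$$E(x_j)\le\tfrac12\|u_j\|^2+\|w_j\|+s_j\|b'\|\le\theta^{\,i-o(i)},$$

$$\|\nabla F_{\gamma_j}(x_j)\|=\|Qx_j+\gamma_jBw_j\|\le\theta^{\,\delta i-o(i)}.$$

Since $s_j\ge\theta^{i+2}$, the second bound shows that every stage passes its test after one iteration, provided that $\bar\varepsilon$ is large enough. The run we have analyzed is thus the actual run.

Finally, $L_i\sim2i\omega_\kappa/\omega_\chi$, so $K_j=j+1\sim2i^2\omega_\kappa/\omega_\chi$ in cycle $i$. The first bound becomes

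$$E(x_j)\le\exp\Big(-\big(\sqrt{2\omega_\kappa\omega_\chi}-o(1)\big)\sqrt{K_j}\Big).\qquad\square$$
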